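# Reinforcement Learning in Hidden Reward Machines: Combination Locks Are the Only Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with a reward machine whose labeling function, labels and state are hidden from the learner. For machines with deterministic transitions and possibly random rewards, we determine exactly which ones can be learned with polynomially many episodes. The answer depends on one pattern, which we call a *trap* and which can be detected in polynomial time. If the machine has a trap, every learner suffers linear regret for exponentially many episodes, even in a known deterministic environment. If it has none, our algorithm achieves regret $\widetilde O((OAH)^{8d+12}\sqrt K)$ in every unknown MDP with $O$ observations, $A$ actions and horizon $H$. Here $K$ is the number of episodes and $d$ is the *lock depth* of the machine. The algorithm need not know the machine, and it makes no reachability, distinguishability or observability assumption. An exponent linear in $d$ is necessary, and the worst exponent among learnable $Q$-state machines is $2^{\Theta(Q)}$. Finally, we show that no effective classification extends to probabilistic reward machines, where learnability is undecidable.

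## 1 Introduction

Many tasks reward an agent for a pattern of events. A patrol robot, for instance, is paid after it has visited several checkpoints in order. A reward machine (Toro Icarte et al., 2018, 2022) describes such a task by a finite automaton, and a labeling function translates the robot's transitions into the letters that the automaton reads.

Lin and Zhang (2024) showed that this memory is almost free when the machine and the labeling function are given and the machine state is observed. The leading term of their regret matches that of an ordinary MDP up to logarithmic factors. These are strong assumptions. A robot in a new building may not know where the checkpoints are, and nothing tells it when it has passed one. Much of the literature on reward machines tries to do without this knowledge, but it has remained unclear for which tasks a polynomial amount of experience can suffice.

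Some tasks are clearly hard. Suppose that certain unmarked doors erase the robot's progress without any signal. A row of such doors is a combination lock, because the robot learns nothing until it chooses correctly at every one of them. Other tasks are less clear. A machine may count modulo six, multiply permutations, or let an early hidden event mask all later ones. In a stochastic environment the learner cannot even repeat a chosen trajectory.

We prove that combination locks are the only obstruction. Either a machine can be wired into arbitrarily long locks, or it can be learned with polynomial regret in every environment from observations and rewards alone (Theorems 1 and 2). For example, the patrol task becomes learnable as soon as the doors give an immediate penalty, although the checkpoints stay silent. We also show that the degree of the polynomial must grow with the length of the longest lock (Theorem 3), and that the corresponding question for probabilistic machines is undecidable (Theorem 4).

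## 2 Related Work

**Known reward machines.** Bourel et al. (2023) and Lin and Zhang (2024) prove regret bounds when labels and machine states are available. We use the simulation lemma of the latter to handle the unknown transitions.

**Unknown machines and labels.** Xu et al. (2020), Corazza et al. (2022) and Dohmen et al. (2022) infer machines from observed labels, with guarantees in the limit. Verginis et al. (2022), Li et al. (2024) and Umili et al. (2024) treat uncertain or missing labels. Shehab et al. (2026) recover a machine and its labeling from a demonstrator's policy. These works do not classify tasks by their online sample complexity.

**Partial observability.** Our model is a regular decision process and a POMDP. Known guarantees for these classes depend on reachability and distinguishability (Ronca and De Giacomo, 2021), revealing observations (Liu et al., 2022), or short memory (Efroni et al., 2022). Such conditions can fail for a patrol whose checkpoints are far apart and hard to reach.

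The closest technical precedent is the algorithm of Kwon et al. (2024) for latent MDPs, where the hidden variable stays fixed during an episode. We borrow its combination of likelihood confidence sets, policies cut into segments, and a doubling argument for coverage. Their analysis compares trajectory laws in total variation. A two-sided guarantee of that kind is impossible here (Section 6), and we replace it by a one-sided compression lemma.

**Automata.** Combination locks go back to Moore (1956) and are standard in RL lower bounds (Krishnamurthy et al., 2016). Our contribution is the converse. Gavaldà et al. (2006) relate the query complexity of learning expressions over a monoid to its algebraic structure. Their learner chooses its inputs and must identify the target, so the problem differs from ours.

## 3 Problem Formulation

**Reward machines.** A machine is a tuple $\mathcal R=(\mathcal Q,q_0,\Sigma,\tau,\nu)$ with $Q$ states, initial state $q_0$, finite alphabet $\Sigma$, transitions $\tau:\mathcal Q\times\Sigma\to\mathcal Q$ and outputs $\nu:\mathcal Q\times\Sigma\to\mathcal Y$. Here $\mathcal Y$ is a finite set of probability laws on $[0,1]$. Point masses give the usual deterministic reward machines. For a word $w$ read from state $q$, we write

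- $q\cdot w$ for the state reached;
- $\mathrm{out}(q,w)\in\mathcal Y^{|w|}$ for the sequence of laws produced;
- $\mathrm{val}(q,w)$ for the sum of their means.

**Labeled MDPs with hidden machines.** An MDP has $O$ observations, $A$ actions, a kernel $p$, an initial observation $o_0$ and horizon $H$. A trajectory is $\eta=(x_1,\dots,x_H)$, where $x_h=(o_{h-1},a_{h-1},o_h)$. A labeling function $L:\mathcal O\times\mathcal A\times\mathcal O\to\Sigma$ drives the machine by $q_h=q_{h-1}\cdot L(x_h)$. The reward at step $h$ is a fresh draw from $\nu(q_{h-1},L(x_h))$.

The learner sees only observations and rewards. It knows $\mathcal O,\mathcal A,H$ and $K$, but neither $p$ nor $L$. Let $J(\pi)$ be the expected return of a history-dependent policy, and let $J^*=\max_\pi J(\pi)$. If $\pi^{(k)}$ is the policy of episode $k$, then

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(J^*-J(\pi^{(k)})\big).$$

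**Definition 1.** A machine $\mathcal R$ is *learnable* if there are constants $c,\alpha>0$ and a learner, which may know $\mathcal R$, such that $\mathbb E\,\mathrm{Regret}(K)\le c(OAH)^cK^{1-\alpha}$ for every MDP, every labeling and every $K$.

This definition concerns samples and places no limit on computation.

## 4 Learning Algorithms and Results

### 4.1 The dichotomy

**Definition 2 (Trap).** A *trap* consists of states $q,q'$ and words $u,e,f,v$ with $|e|=|f|$ such that

1. $q_0\cdot u=q\cdot e=q$ and $q\cdot f=q'\cdot e=q'\cdot f=q'$;
2. $\mathrm{out}(q,e)=\mathrm{out}(q,f)=\mathrm{out}(q',e)=\mathrm{out}(q',f)$;
3. $\gamma:=\mathrm{val}(q,v)-\mathrm{val}(q',v)>0$.

Thus $f$ is a mistake that looks like the harmless word $e$, and whose cost appears only later.

**Definition 3 (Lock).** A *lock of depth $n\ge1$* consists of pairs of words $(e_i,f_i)_{i\le n}$ with $|e_i|=|f_i|$, called stages, and a word $v$. A *selection* is a word $w_1\cdots w_n$ obtained by choosing $e_i$ or $f_i$ at each stage. It is *wrong* if some $f_i$ is chosen. We require that

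1. $\mathrm{out}(q_0,w)$ is the same for all selections $w$;
2. $\mathrm{val}(q_0,e_1\cdots e_nv)>\mathrm{val}(q_0,wv)$ for every wrong selection $w$.

The *lock depth* $d(\mathcal R)$ is the supremum of the depths of the locks of $\mathcal R$, or $0$ if there are none.

**Theorem 1 (Dichotomy).** *A machine is learnable if and only if it has no trap. More precisely:*

**(a)** *If $\mathcal R$ has no trap, then $d=d(\mathcal R)\le Q2^{Q-1}$, and regret $\widetilde O((OAH)^{8d+12}\sqrt K)$ is achievable for all MDPs and labelings.*

**(b)** *If $\mathcal R$ has a trap, then for every $n\ge1$ there is a deterministic MDP with $A=2$, $H=|u|+n|e|+|v|$ and $O\le2H+1$ with the following property. For each $K\le2^{n-1}$ and each learner, even one that knows $\mathcal R$ and $p$, some labeling forces $\mathbb E\,\mathrm{Regret}(K)\ge\gamma K/2$.*

*Given the tables of $\tau$ and $\nu$ and rational mean rewards, one can decide in polynomial time which case holds.*

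### 4.2 The algorithm

Our algorithm only needs a finite family $\mathfrak F$ that contains the true machine. Its members share $\mathcal Q,q_0,\Sigma,\mathcal Y$ and have lock depth at most $d$. For instance, $\mathfrak F$ may consist of all trap-free machines with these parameters.

A *hypothesis* is a pair $g=(\mathcal R,L)$ with $\mathcal R\in\mathfrak F$. Let $\mathcal G$ be the set of hypotheses and $g^*$ the true one. Write $F_g(\eta)=\mathrm{val}(q_0,L(\eta))$ for the return that $g$ predicts.

A *controller based on $g$* keeps a memory $z\in\mathcal Q$, which it updates as $g$ updates its machine state. It chooses actions as a function of $(h,o,z)$. By default it starts at time $0$ with memory $q_0$, but it can be started at any time with any memory. By dynamic programming on the cross-product MDP, some controller based on $g^*$ is optimal.

Put $D=2d+2$. A *splice* of $\pi_1,\dots,\pi_{t-1}$ draws $D$ independent uniform cut times from $\{1,\dots,H\}$. At time $0$ and at each cut time, it starts a uniformly chosen controller from the list with a uniformly chosen memory.

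Let $\Delta>0$ be the minimum of $1-\int\sqrt{dy\,dy'}$ over distinct $y,y'\in\mathcal Y$, with $\Delta=1$ if $|\mathcal Y|=1$. For a failure probability $\rho\in(0,1)$, set

$$\iota=\ln\frac{8OAHK}{\rho},\qquad \beta=\ln\frac{8|\mathcal G|K}{\rho},\qquad \kappa=2^{|\mathfrak F|(Q+1)^Q},\qquad M=OAQ\kappa,$$

$$\lambda=\frac{1}{(HM)^{D}\sqrt K},\qquad \epsilon_t=\frac{\lambda}{\big(2tHQ(Q+1)^Q\big)^{D}},\qquad n_t=\Big\lceil\frac{2\beta}{\Delta\epsilon_t}\Big\rceil .$$

> **Algorithm 1: `UCB-Splice`.** Run epochs $t=1,2,\dots$ until $K$ episodes have been played.
>
> **1. Explore.** If $t=1$, set $\mathcal G_1=\mathcal G$. Otherwise play $n_t$ independent splices of $\pi_1,\dots,\pi_{t-1}$. Let $\ell_t(g)$ be the likelihood under $g$ of the rewards in these episodes, given their trajectories. Set $\mathcal G_t=\{g:\ell_t(g)\ge e^{-\beta}\max_{g'}\ell_t(g')\}$.
>
> **2. Plan.** Let $N_t(o,a)$ be the number of visits to $(o,a)$ so far, and let $N_t^+=\max(1,N_t)$. Let $\widehat p_t$ be the empirical kernel, uniform at unvisited pairs. Put
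> $$b_t(o,a)=\min\Big\{2,\sqrt{4O\iota/N_t^+(o,a)}\Big\},\qquad U_t(\eta)=\sum_{h=0}^{H-1}b_t(o_h,a_h).$$
> Choose $g_t\in\mathcal G_t$ and a controller $\pi_t$ based on it to maximize $\mathbb E^{\widehat p_t,\pi_t}[F_{g_t}+HU_t]$.
>
> **3. Exploit.** Play $\pi_t$ until, at the end of an episode, one of the following holds:
>
> (i) some $(o,a)$ has been visited at least $N_t^+(o,a)$ times in this phase;
>
> (ii) the sum over this phase of $F_{g_t}(\eta)$ minus the observed return exceeds $3H\sqrt{K\iota}$.

Likelihoods use densities with respect to $\sum_{y\in\mathcal Y}y$. Rule (i) is the doubling rule of Jaksch et al. (2010).

**Theorem 2 (Regret bound for `UCB-Splice`).** *There is a constant $C$, depending only on $\mathfrak F$ and $d$, such that for every MDP and every $g^*\in\mathcal G$, with probability at least $1-\rho$,*

$$\mathrm{Regret}(K)\le C\,(OAH\iota)^{8d+12}\sqrt K .$$

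The central step is combinatorial. A *chain* is a sequence $c=(0=i_0<i_1<\dots<i_l\le H)$, and its *pieces* are the $l$ pairs $(i_{r-1},i_r)$. Given words $w_{ij}$, write $w_c=w_{i_0i_1}\cdots w_{i_{l-1}i_l}$.

**Lemma 1 (Compression).** *Let $d(\mathcal R)\le d$. Let $y_1,\dots,y_H\in\mathcal Y$ have means $\bar y_h$, and let $w_{ij}\in\Sigma^{j-i}$ for $0\le i<j\le H$. Suppose that $\mathrm{out}(q_0,w_c)=y_1\cdots y_{i_l}$ for every chain with $l\le D$ pieces. Then*

$$\mathrm{val}(q_0,w_{01}w_{12}\cdots w_{H-1,H})\le\sum_{h=1}^H\bar y_h .$$

To see how it is used, take a trajectory of $\pi_t$. Suppose that earlier controllers can imitate each of its segments, as far as the true machine is concerned. The hypothesis $g_t$ has passed a test on concatenations of at most $D$ imitations, so by Lemma 1 it cannot overestimate the return of the trajectory. Hence an optimistic controller either earns what it promised or produces a new kind of segment. There are only polynomially many kinds. The learner never observes them, and they appear only in the analysis.

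The exponent in Theorem 2 cannot be replaced by an absolute constant.

**Theorem 3.** *For each pair $(\mathcal R,n)$ below and each even $A$, there is a deterministic MDP, with $O$ and $H$ independent of $A$, on which every learner has $\mathbb E\,\mathrm{Regret}(K)\ge\frac16A^{n/2}\sqrt K$ for $K=A^n/2$ and some labeling:*

**(a)** *for every $d\ge1$, a machine of lock depth $d$, with $n=d$;*

**(b)** *for every $m\ge1$, a trap-free machine with $2m+2$ states, with $n=2^m-1$.*

Together with the upper bound, this shows that the worst-case degree of the coefficient of $\sqrt K$ is $\Theta(d)$ for depth $d\ge1$, and $2^{\Theta(Q)}$ for learnable machines with $Q$ states.

## 5 RL with Hidden Probabilistic Reward Machines

A probabilistic reward machine (PRM) draws its next state at random (Dohmen et al., 2022). If these draws are visible, they can be made part of the observation, and Theorem 2 applies whenever the resulting deterministic machine is trap-free. If they are hidden, Definition 1 still makes sense, but there is no analogue of the test in Theorem 1.

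**Theorem 4.** *It is undecidable whether a given PRM with rational probabilities and rewards is learnable. This holds even under the promise that either regret $\widetilde O(\mathrm{poly}(O,A,H)\sqrt K)$ is achievable or regret can be forced to be linear for $2^{\Omega(H)}$ episodes.*

## 6 Examples

The *patrol machine* with $m\ge2$ checkpoints has states $0,\dots,m-1$, initial state $0$, and letters $1,\dots,m$, `idle` and `hazard`. Letter $i$ moves state $i-1$ to $i\bmod m$, and `hazard` moves every state to $0$. All other moves are loops. Reading $m$ in state $m-1$ completes a lap and pays $1$. A hazard pays $r$, and every other step pays $1/2$.

**Proposition 1.**

**(a)** *With penalized hazards ($r=0$), the patrol machine has lock depth $m-1$.*

**(b)** *With silent hazards ($r=1/2$), it has a trap.*

**(c)** *A machine in which every letter permutes the states has lock depth at most $Q-1$, whatever its rewards.*

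Changing the reward of one letter therefore moves the patrol task from polynomial to exponential complexity. Part (c) covers modular counters and products in any finite group.

A learnable task need not have a learnable model. Take $m=2$ and a row of $n$ binary choices followed by checkpoint 2. At each choice, label one secret action `idle` and the other as checkpoint 1. Only the secret sequence fails to complete a lap. Predicting the return of every policy then takes $2^{\Omega(n)}$ episodes. This is why Lemma 1 is one-sided.

## 7 Conclusion

A reward machine with deterministic transitions can be learned without labels or machine states exactly when it has no trap. For hidden probabilistic machines, learnability is undecidable.

The positive result is statistical. Algorithm 1 searches over all labelings, and its constant is very large. Lock depth gives the right order of the exponent in the worst case, but we do not claim this for each individual machine. Determining that exponent, and identifying the machines that admit polynomial-time learners, remain open.

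## A Notation

A *path* $\xi$ is a nonempty sequence of consecutive transitions. For $g=(\mathcal R,L)$, we write $q\cdot_g\xi$ and $\mathrm{out}_g(q,\xi)$ for the state and output of $\mathcal R$ on $L(\xi)$. Constants $C$ depend only on $\mathfrak F$ and $d$, and may change from line to line.

### A.1 Profiles

Fix a machine $\mathcal R$, a word $w$, and $y\in\mathcal Y^{|w|}$. Define a partial map $[w|y]_{\mathcal R}$ on $\mathcal Q$. It sends $q$ to $q\cdot w$ if $\mathrm{out}(q,w)=y$, and is undefined at $q$ otherwise. Composing from left to right,

$$[w|y]_{\mathcal R}\,[w'|y']_{\mathcal R}=[ww'|yy']_{\mathcal R}.\tag{1}$$

Let $\Phi_{\mathcal R}(y)=\{[w|y]_{\mathcal R}:w\in\Sigma^{|y|}\}$. The *profile* of $y$ is $\Phi(y)=(\Phi_{\mathcal R}(y))_{\mathcal R\in\mathfrak F}$. There are $(Q+1)^Q$ partial maps, and hence at most $\kappa$ profiles.

### A.2 Types, sites and novel epochs

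The *type* of a path $\xi$ from machine state $q$ is

$$\theta(q,\xi)=\big(\text{last action},\ \text{last observation},\ q\cdot_{g^*}\xi,\ \Phi(\mathrm{out}_{g^*}(q,\xi))\big).$$

There are at most $M$ types. A *site* is a tuple $s=(i,j,o,q,\theta)$ with $0\le i<j\le H$, so there are at most $H^2OQM$ sites.

Start a controller $\pi$ in the true MDP at time $i$, at observation $o$, with memory $z$. Let $P_{\pi,z}(s)$ be the probability that its path $\xi$ up to time $j$ has $\theta(q,\xi)=\theta$. Define

$$W_t(s)=\max_{t'\le t,\ z\in\mathcal Q}P_{\pi_{t'},z}(s),\qquad W_0(s)=0.$$

Epoch $t$ is *novel* if some site has $W_t(s)\ge\lambda$ and $W_t(s)>2W_{t-1}(s)$. Epoch 1 is novel, because some type has probability at least $1/M\ge\lambda$.

### A.3 Typical trajectories

Consider a trajectory of $\pi_t$, with true machine states $q_h$ and memories $z_h$. Put

$$s_{ij}=\big(i,j,o_i,q_i,\theta(q_i,x_{i+1}\cdots x_j)\big),\qquad P_{ij}=P_{\pi_t,z_i}(s_{ij}).$$

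The trajectory is *typical* if $\prod_{r=1}^lP_{i_{r-1}i_r}\ge\lambda$ for every chain with $1\le l\le D$ pieces.

### A.4 High probability events

For $t\ge2$, let $\mathrm{err}_t(g)$ be the probability that a splice of epoch $t$ yields a trajectory with $\mathrm{out}_g(q_0,\eta)\ne\mathrm{out}_{g^*}(q_0,\eta)$. We use two events, each concerning all epochs that reach the planning step.

- $\mathcal E_g$: we have $g^*\in\mathcal G_t$, and for $t\ge2$ every $g\in\mathcal G_t$ has $\mathrm{err}_t(g)<\epsilon_t$.
- $\mathcal E_p$: we have $\|\widehat p_t(\cdot|o,a)-p(\cdot|o,a)\|_1\le b_t(o,a)$ for all $(o,a)$.

## B Proof of the Regret Bound

**Proof of Lemma 1.** Let $v_j=w_{j,j+1}\cdots w_{H-1,H}$, with $v_H$ empty. We show by induction on $j$ that some chain $c$ ending at $j$, with at most $D-1$ pieces, satisfies

$$\mathrm{val}(q_0,w_cv_j)\ge\mathrm{val}(q_0,v_0).\tag{2}$$

For $j=0$, take the chain with no pieces.

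Given a chain for $j$, append the piece $(j,j+1)$. This does not change the word in (2). If the new chain has at most $D-1$ pieces, we are done.

Otherwise it is $0=i_0<\dots<i_{2d+2}=j+1$. For $r=1,\dots,d+1$ define

$$e_r=w_{i_{2r-2}\,i_{2r-1}}\,w_{i_{2r-1}\,i_{2r}},\qquad f_r=w_{i_{2r-2}\,i_{2r}}.$$

Every selection is the word of a chain ending at $j+1$ with at most $D$ pieces. All selections therefore have output $y_1\cdots y_{j+1}$. These stages and the suffix $v_{j+1}$ cannot form a lock, since its depth would be $d+1$. So some wrong selection $w$ satisfies

$$\mathrm{val}(q_0,wv_{j+1})\ge\mathrm{val}(q_0,e_1\cdots e_{d+1}v_{j+1}).$$

Its chain has at most $D-1$ pieces, which completes the induction.

At $j=H$, the left side of (2) equals $\sum_h\bar y_h$ by assumption. ∎

**Lemma 2.** *$\mathbb P(\mathcal E_g)\ge1-\rho/4$ and $\mathbb P(\mathcal E_p)\ge1-\rho/8$.*

*Proof.* Condition on the history before epoch $t\ge2$, and let $\Lambda=\ell_t(g)/\ell_t(g^*)$. Splices ignore rewards. Given the trajectories, the rewards are therefore independent, with the laws that $g^*$ prescribes.

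It follows that $\mathbb E\Lambda\le1$, so $\mathbb P(\Lambda>e^\beta)\le e^{-\beta}$. If $\mathrm{err}_t(g)\ge\epsilon_t$, then also

$$\mathbb E\sqrt\Lambda\le(1-\Delta\epsilon_t)^{n_t}\le e^{-2\beta}.$$

In that case $\mathbb P(g\in\mathcal G_t)\le\mathbb P(\sqrt\Lambda\ge e^{-\beta/2})\le e^{-\beta}$. A union bound over hypotheses and at most $K$ epochs gives failure probability at most $2|\mathcal G|Ke^{-\beta}=\rho/4$.

For $\mathcal E_p$, unvisited pairs have $b_t=2$. For each $(o,a)$ and $1\le n\le KH$, apply Lemma 10 to the first $n$ transitions from $(o,a)$. Each application fails with probability at most $2^Oe^{-2O\iota}\le e^{-\iota}$, and $OAKHe^{-\iota}=\rho/8$. ∎

**Lemma 3.** *A trajectory of $\pi_t$ is typical with probability at least $1-K^{-1/2}$.*

*Proof.* The variable $P_{ij}$ is determined by $x_1,\dots,x_j$. It is the conditional probability, given $x_1,\dots,x_i$, of the type that actually occurs between times $i$ and $j$. Hence $\mathbb E[1/P_{ij}\mid x_1,\dots,x_i]\le M$.

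Iterating along a chain gives $\mathbb E\prod_r1/P_{i_{r-1}i_r}\le M^D$. By Markov's inequality, the chain violates typicality with probability at most $\lambda M^D$. There are at most $H^D$ chains with between $1$ and $D$ pieces, and $\lambda(HM)^D=K^{-1/2}$. ∎

**Lemma 4 (No overestimation).** *Suppose that epoch $t$ is not novel and that $\mathrm{err}_t(g_t)<\epsilon_t$. Then $F_{g_t}(\eta)\le F_{g^*}(\eta)$ for every typical trajectory $\eta$ of $\pi_t$.*

*Proof.* Write $g_t=(\mathcal R_t,L_t)$. Fix $\eta$, and let $y_1\cdots y_H=\mathrm{out}_{g^*}(q_0,\eta)$.

*Step 1: imitate each segment.* Every pair $i<j$ is a piece of a chain with at most two pieces. Typicality therefore gives $W_t(s_{ij})\ge P_{ij}\ge\lambda$. Since the epoch is not novel, $W_{t-1}(s_{ij})\ge P_{ij}/2$. Fix an earlier controller and a memory that attain $W_{t-1}(s_{ij})$.

Consider the paths $\xi$ of length $j-i$ from $o_i$ that have the type recorded in $s_{ij}$. Partition them according to the partial map

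$$[\,L_t(\xi)\mid\mathrm{out}_{g^*}(q_i,\xi)\,]_{\mathcal R_t}.$$

Under the fixed controller and memory, some class $\Xi_{ij}$ has probability at least $P_{ij}/(2(Q+1)^Q)$. Let $\phi_{ij}$ be its partial map. Every path in $\Xi_{ij}$ leads from $o_i$ to $o_j$ and takes the true machine from $q_i$ to $q_j$.

*Step 2: concatenations have been tested.* Fix a chain with $1\le l\le D$ pieces. A splice has exactly the cut set $\{i_1,\dots,i_l\}$ with probability at least $H^{-D}$. It then uses the controller and memory of Step 1 on every piece with probability at least $(tQ)^{-D}$.

The endpoints of consecutive classes agree. By the Markov property and typicality, the splice follows a path of $\Xi_{i_{r-1}i_r}$ on every piece with probability at least

$$(tHQ)^{-D}\prod_{r=1}^l\frac{P_{i_{r-1}i_r}}{2(Q+1)^Q}\ \ge\ \epsilon_t .$$

On this event, by (1), the outputs of $g_t$ and $g^*$ agree up to time $i_l$ exactly when $\phi_{i_0i_1}\cdots\phi_{i_{l-1}i_l}$ is defined at $q_0$. Since $\mathrm{err}_t(g_t)<\epsilon_t$, this composition must be defined at $q_0$.

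*Step 3: pass to a common output word.* For $\xi\in\Xi_{ij}$, the words $\mathrm{out}_{g^*}(q_i,\xi)$ and $y_{i+1}\cdots y_j$ have the same profile. Hence there is $w_{ij}\in\Sigma^{j-i}$ with

$$[\,w_{ij}\mid y_{i+1}\cdots y_j\,]_{\mathcal R_t}=\phi_{ij}.$$

When $j=i+1$, the site determines the transition. Then $\Xi_{ij}=\{x_j\}$, and we take $w_{ij}=L_t(x_j)$.

By Step 2 and (1), these words satisfy the hypothesis of Lemma 1 for $\mathcal R_t$. As $w_{01}\cdots w_{H-1,H}=L_t(\eta)$, that lemma gives $F_{g_t}(\eta)\le\sum_h\bar y_h=F_{g^*}(\eta)$. ∎

**Lemma 5.** *On $\mathcal E_g$, except on an event of probability at most $\rho/8$, the number of epochs is at most $\bar t=CH^2O^2A\iota$.*

*Proof.* The sequence $W_t(s)$ is nondecreasing. Each time $s$ witnesses novelty, it more than doubles and ends in $[\lambda,1]$. So the number of novel epochs is at most

$$H^2OQM\big(1+\log_2(1/\lambda)\big)\le CH^2O^2A\iota.$$

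Each time rule (i) fires, some count doubles or becomes positive. This happens at most $OA(1+\log_2KH)$ times.

Now condition on the history before the exploitation phase of an epoch that satisfies the hypotheses of Lemma 4. The summands in rule (ii) are i.i.d. and lie in $[-H,H]$. By Lemmas 3 and 4, their mean is at most $H/\sqrt K$. By Lemma 11, with probability at least $1-e^{-\iota}$, all their partial sums up to length $K$ are at most

$$H\sqrt K+H\sqrt{2K\iota}\le3H\sqrt{K\iota}.$$

A union bound over epochs costs $Ke^{-\iota}\le\rho/8$. Outside this event, on $\mathcal E_g$, every epoch but the last is novel or ends by rule (i). ∎

**Lemma 6.** *On $\mathcal E_g\cap\mathcal E_p$, we have $J^*\le\mathbb E^{p,\pi_t}[F_{g_t}+4H^2U_t]$. Moreover, the sum of $U_t(\eta)$ over one exploitation phase is at most $4HOA\sqrt{OHK\iota}$.*

*Proof.* Let $\pi^*$ be an optimal controller based on $g^*$. Lemma 9 with reference kernel $\widehat p_t$, followed by the choice of $(g_t,\pi_t)$, gives

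$$J^*\le\mathbb E^{\widehat p_t,\pi^*}[F_{g^*}+HU_t]\le\mathbb E^{\widehat p_t,\pi_t}[F_{g_t}+HU_t].$$

The last integrand lies in $[0,3H^2]$. Lemma 9 with reference kernel $p$ bounds its expectation by $\mathbb E^{p,\pi_t}[F_{g_t}+(H+3H^2)U_t]$, which proves the first claim.

By rule (i), a phase visits $(o,a)$ at most $N_t^++H\le2HN_t^+$ times. These visits contribute at most $2H\sqrt{4O\iota N_t^+}\le4H\sqrt{OHK\iota}$. Summing over $(o,a)$ proves the second claim. ∎

### B.1 Proof of Theorem 2

We work on the events of Lemmas 2 and 5.

Since $|\mathcal G|\le|\mathfrak F||\Sigma|^{O^2A}$, we have $\beta\le CO^2A\iota$. For $t\le\bar t$, we also have $1/\epsilon_t\le C(H^4O^3A^2\iota)^D\sqrt K$. The exploration episodes therefore contribute regret at most

$$H\sum_{t\le\bar t}n_t\le CH^3O^4A^2\iota^2\,(H^4O^3A^2\iota)^D\sqrt K\le C(OAH\iota)^{4D+4}\sqrt K .$$

For an exploitation episode of epoch $t$, define

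$$Z=F_{g_t}(\eta)-(\text{observed return})+4H^2U_t(\eta).$$

Set $Z=0$ in exploration episodes. By Lemma 6, the regret of an exploitation episode is at most the conditional mean of $Z$.

These variables lie in an interval of length $10H^3$. By Lemma 11, except with probability $\rho/8$, the sum of their conditional means is at most $\sum Z+10H^3\sqrt{K\iota}$. Rule (ii) and Lemma 6 give

$$\sum Z\le\bar t\,\Big(3H\sqrt{K\iota}+H+16H^3OA\sqrt{OHK\iota}\Big)\le C(OAH\iota)^6\sqrt K .$$

The failure probabilities sum to less than $\rho$, and $4D+4=8d+12$. ∎

## C Proof of the Dichotomy and the Lower Bounds

For a lock of depth $n$, let $s_i=q_0\cdot e_1\cdots e_i$ and $v_i=e_{i+1}\cdots e_nv$. Let $T_i$ be the set of states reached after $i$ stages when at least one $f$ has been chosen. All selections have the same output, so the second condition of Definition 3 gives

$$\mathrm{val}(s,v_i)<\mathrm{val}(s_i,v_i)\qquad\text{for all }s\in T_i.\tag{3}$$

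In particular, $s_i\notin T_i$.

**Lemma 7.** *A machine with a lock of depth $n>Q2^{Q-1}$ has a trap.*

*Proof.* There are at most $Q2^{Q-1}$ possible pairs $(s_i,T_i)$. So some $1\le i<j\le n$ give the same pair $(q,T)$. Put $\tilde e=e_{i+1}\cdots e_j$ and $\tilde f=f_{i+1}\cdots f_j$. Then

$$q\cdot\tilde e=q,\qquad T\cdot\tilde e\subseteq T,\qquad (T\cup\{q\})\cdot\tilde f\subseteq T.$$

From every state of $T\cup\{q\}$, both words produce one and the same output $y$.

Let $N=Q!$. The $N$-th power of any map on $\mathcal Q$ is idempotent. Define

$$e=\tilde e^{\,N(N+1)},\qquad f=(\tilde f\tilde e^{\,N})^N,\qquad q'=q\cdot f\in T.$$

Then $|e|=|f|$ and $q\cdot e=q$. Since $f$ acts idempotently, $q'\cdot f=q'$. Since $q'$ lies in the image of the idempotent map of $\tilde e^{\,N}$, also $q'\cdot e=q'$.

The four outputs in Definition 2 all equal $y^{N(N+1)}$. Taking $u=e_1\cdots e_i$ and the suffix $v_i$, inequality (3) completes the trap. ∎

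Call a lock *strict with gap $\gamma$* if $\mathrm{out}(q_0,wv)$ is the same for all wrong selections $w$, and their value falls short of that of $e_1\cdots e_nv$ by $\gamma$.

**Lemma 8.** *Given a strict lock of depth $n$ and $A\ge2$, there is a deterministic MDP with $A$ actions, $H=|e_1\cdots e_nv|$ and $O\le AH+1$ on which every learner has, for some labeling,*

$$\mathbb E\,\mathrm{Regret}(K)\ge\gamma K(1-K/A^n).$$

*If $e_i$ and $f_i$ differ only in their first letters for every $i$, one can take $O=H+1$.*

*Proof.* Arrange $n$ gates in a row. At gate $i$, each action enters its own corridor of $|e_i|$ transitions. These corridors merge at the next gate or, after gate $n$, at the start of a final corridor of length $|v|$. Inside a corridor, all actions move forward and carry the same label. When the words differ only in their first letters, the corridors can merge after one transition.

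For a code $\sigma\in\mathcal A^n$, let $L_\sigma$ label corridor $\sigma_i$ of gate $i$ with $e_i$, its other corridors with $f_i$, and the final corridor with $v$. Let $L_0$ instead use $f_i$ on every corridor of gate $i$.

In an episode whose gate actions differ from $\sigma$, the rewards have the same laws under $L_\sigma$ and $L_0$. In any episode, this also holds up to the end of stage $n$. We can therefore couple the two runs of the learner until it first enters $\sigma$.

Take $\sigma$ uniformly at random. The run under $L_0$ is independent of $\sigma$ and enters at most $K$ codes. So with probability at least $1-K/A^n$, the run under $L_\sigma$ never enters $\sigma$. The expected regret is $\gamma$ times the expected number of episodes with a wrong code, and the claim follows by averaging. ∎

### C.1 Proof of Theorem 1

Part (a) follows from Lemma 7 and Theorem 2 with $\mathfrak F=\{\mathcal R\}$. Taking $\rho=1/(2K)$ shows that $\mathcal R$ is learnable, for example with $\alpha=1/4$.

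For (b), a trap gives a strict lock of any depth $n$, with gap $\gamma$. Its first stage is $(ue,uf)$, its other stages are $(e,f)$, and its suffix is $v$. Apply Lemma 8 with $A=2$. Since $O$ and $H$ are linear in $n$, taking $K=2^{n-1}$ and $n\to\infty$ rules out learnability.

To detect a trap, run two tests for each reachable $q$ and each $q'\ne q$.

1. Form a graph on $\mathcal Q^4$. For letters $\sigma,\sigma'$, join $(r_1,r_2,r_3,r_4)$ to $(r_1\cdot\sigma,\,r_2\cdot\sigma,\,r_3\cdot\sigma',\,r_4\cdot\sigma')$ if the four outputs coincide. The words $e,f$ exist exactly when $(q,q',q',q')$ is reachable from $(q,q',q,q')$.
2. Form the graph on $\mathcal Q^2$ in which both coordinates read the same letter. Weight each edge by the first mean reward minus the second. The word $v$ exists exactly when some walk from $(q,q')$ has positive weight, which the Bellman–Ford algorithm decides.

Both tests take polynomial time. ∎

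### C.2 Proof of Proposition 1

**(a)** Define the progress of a run as $m$ times its number of laps, plus its current state. A hazard rounds progress down to a multiple of $m$. Any other letter adds $0$ or $1$, and runs with equal progress move alike. Each letter thus preserves the weak order between the progress of two runs. It follows that $\mathrm{val}(q,w)$ is nondecreasing in $q$.

Consider a lock. No reward other than $1/2$ occurs in stages $2,\dots,n$. Such a reward would put every selection in state $0$ at the same step, so a wrong choice at stage 1 alone would cost nothing.

Hence $s_{i-1}\cdot f_i\ge s_{i-1}$ for $i\ge2$, and this also holds for $i=1$ because $s_0=0$. By (3) and monotonicity, $s_i>s_{i-1}\cdot f_i$. So $0=s_0<\dots<s_n\le m-1$, and $n\le m-1$.

Conversely, take $e_i=i$ and $f_i=\texttt{idle}$ for $i<m$, with $v=m$. This is a strict lock of depth $m-1$ and gap $1/2$.

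**(b)** Take $q=1$, $q'=0$, $u=1$, $e=\texttt{idle}$, $f=\texttt{hazard}$ and $v=2\,3\cdots m$.

**(c)** Let $S_i=T_i\cup\{s_i\}$, with $S_0=\{q_0\}$. We have $S_{i-1}\cdot f_i\subseteq T_i$, the word $f_i$ acts injectively, and $s_i\notin T_i$. Therefore $|S_i|\ge|S_{i-1}|+1$, and $n\le Q-1$. ∎

### C.3 Proof of Theorem 3

At $K=A^n/2$, Lemma 8 gives regret at least $\gamma K/2\ge\frac\gamma3A^{n/2}\sqrt K$. It suffices to exhibit strict locks of depth $n$, with $\gamma\ge1/2$, whose stage words differ only in their first letters. For (a), use the patrol lock of Section C.2 with $m=d+1$.

For (b), take an initial state $\star$, a state $\top$, and states $(i,0),(i,1)$ for $1\le i\le m$. The letters are `idle`, `pay`, and $b_i,c_i$ for $1\le i\le m$. Unlisted moves are loops and unlisted rewards are $0$.

- $b_i$ sends $\star$ to $(i,0)$, and sends $(j,\cdot)$ to $\top$ for $j\ge i$.
- $c_i$ sends $(i,0)$ to $(i,1)$, sends $(i,1)$ to $\top$, and sends $(j,\cdot)$ to $(i,1)$ for $j>i$.
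- `pay` sends every state to $\top$, and pays $1$ from $\star$ and from $\top$.

*The machine has no trap.* In a trap, $q'\ne\top$, since $\top$ has the largest value on every word. Also $q'\ne\star$, since no other state leads to $\star$. So $q'=(i,\cdot)$ for some $i$.

Every move that is not a loop goes forward in the order

$$\star,\ (m,0),\ (m,1),\ \dots,\ (1,0),\ (1,1),\ \top.$$

Hence $q'\cdot f=q'$ forces every letter of $f$ to fix $q'$. Each such letter is `idle` or has index greater than $i$, and none of these moves another state to $q'$. This contradicts $q\cdot f=q'\ne q$.

*The machine has a deep lock.* Define templates by letting $X_{m+1}$ be empty and

$$X_i=\square_i\,X_{i+1}\,c_i\,X_{i+1},$$

where each slot $\square_i$ is filled with `idle` or $b_i$. Any filling of $X_i$ fixes the states of index less than $i$, and the all-`idle` filling fixes $\star$.

We claim that every other filling of $X_i$ sends $\star$ to a state of index at least $i$. Use downward induction on $i$, and consider the first slot that is not `idle`.

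- If it is $\square_i$, the run enters $(i,0)$ and ends at $(i,1)$.
- If it lies in the first copy of $X_{i+1}$, that copy ends at an index greater than $i$. The run then ends at $(i,1)$.
- If it lies in the second copy, the run ends at an index greater than $i$.

The template $X_1$ has $2^m-1$ slots. Let each slot, with the letters $c_j$ that directly follow it, form a stage in which `idle` is the correct choice. With $v=\texttt{pay}$, this is a strict lock of gap $1$. ∎

## D Proof of Theorem 4

Let $\mathcal B$ be a probabilistic finite automaton over an alphabet $\Gamma$, with rational probabilities. Write $\mathrm{acc}(w)$ for the probability that it accepts $w$. It is undecidable whether some $w$ has $\mathrm{acc}(w)>1/2$ (Paz, 1971; see Gimbert and Oualhadj, 2010).

Build a PRM over $\Gamma\cup\{\texttt{idle},\texttt{flag},\texttt{pay}\}$. It stores the state of $\mathcal B$, whether `flag` has occurred, and whether `pay` has occurred. Only letters of $\Gamma$ advance $\mathcal B$. The rewards are as follows.

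- Each letter of $\Gamma$ pays its own constant in $(0,1)$.
- `idle` and `flag` share one further constant in $(0,1)$.
- The first `pay` yields a fair bit if `flag` has occurred, and otherwise the indicator that $\mathcal B$ is in an accepting state. Call this reward the *payment*.
- Later occurrences of `pay` yield $0$.

**Case 1: some $w$ has $\mathrm{acc}(w)>1/2$.** Use the MDP of Lemma 8 with $A=2$, $e_i=\texttt{idle}$, $f_i=\texttt{flag}$ and $v=w\,\texttt{pay}$. Rewards during the stages are constant, and all wrong codes give the same joint law of rewards. The proof of Lemma 8 applies unchanged, with $\gamma=\mathrm{acc}(w)-1/2$. Regret is thus linear for $2^{\Omega(H)}$ episodes.

**Case 2: every $w$ has $\mathrm{acc}(w)\le1/2$.** We construct a learner.

Let $F_L(\eta)$ be the expected return of the PRM on the word $L(\eta)$. The payment is the only reward that the trajectory does not determine. Hence $J(\pi)=\mathbb E^\pi F_L$ for every policy, and by backward induction some optimal policy ignores rewards. One traversal of a transition reveals its label, except that `idle` and `flag` look alike.

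Say that an episode *tests* a transition $x$ if it has a payment and traverses $x$ before it. Let $S(x)$ be the running sum of $1/2$ minus the payment, over the episodes that test $x$. Put $a=\sqrt{K\iota}$. A labeling is *admissible* if it agrees with everything revealed so far and assigns `flag` only to transitions with $S(x)\le a$.

In each episode, the learner chooses an admissible $\widehat L$ and a policy that ignores rewards, so as to maximize $\mathbb E^{\widehat p,\pi}[F_{\widehat L}+HU]$. It refreshes $\widehat p$ and $U$ by rule (i).

Let $\delta_k$ be $1/2$ minus the expected payment of episode $k$, given the labels that precede the payment. Set $\delta_k=0$ if there is no payment. Then $\delta_k\ge0$, and $\delta_k=0$ if `flag` precedes the payment. Apply Lemma 11 to both tails, conditioning on everything observed just before each payment. With probability at least $1-2O^2Ae^{-2\iota}\ge1-\rho/8$, at all times and for all $x$,

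$$\Big|S(x)-\sum_{k\text{ tests }x}\delta_k\Big|\le a.\tag{4}$$

On this event the true labeling is always admissible. On $\mathcal E_p$, the proof of Lemma 6 then bounds the regret of each episode by the conditional mean of $F_{\widehat L}-F_L+4H^2U$.

We bound the realized sum of $F_{\widehat L}-F_L$. At most $O^2A$ episodes traverse a new transition, and each contributes at most $H$. In any other episode, $\widehat L$ and $L$ agree along the trajectory up to exchanging `idle` and `flag`, so only the expected payments can differ.

- If there is no payment, or $\widehat L$ places no `flag` before it, the difference is at most $0$.
- Otherwise the difference is $\delta_k$. The episode then tests some $x$ with $\widehat L(x)=\texttt{flag}$, so $S(x)\le a$ when the episode starts. Charge $\delta_k$ to this $x$.

Apply (4) at the start of the last episode charged to $x$. Since all $\delta_k$ are nonnegative, the total charge to $x$ is at most $2a+1$. The realized sum is therefore at most $O^2A(H+2a+1)$.

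There are at most $1+OA(1+\log_2KH)$ phases between refreshes. In each, the sum of $U$ is at most $4HOA\sqrt{OHK\iota}$, as in Lemma 6. Passing from realized sums to conditional means costs $10H^3\sqrt{K\iota}$, as in Section B.1. With $\rho=1/(2K)$, the expected regret is $\widetilde O(\mathrm{poly}(O,A,H)\sqrt K)$.

The PRM is therefore learnable exactly in Case 2, which proves the theorem. ∎

## E Technical Lemmas

**Lemma 9 (Simulation lemma; Lin and Zhang, 2024, Lemma 2).** *Let $F$ be a function of the trajectory with values in $[0,G]$. Let $\pi$ be a policy that depends on past observations and actions. For any reference kernel $p$ and any kernel $p'$,*

$$\big|\mathbb E^{p',\pi}F-\mathbb E^{p,\pi}F\big|\le G\;\mathbb E^{p,\pi}\sum_{h=0}^{H-1}\|p'(\cdot|o_h,a_h)-p(\cdot|o_h,a_h)\|_1 .$$

**Lemma 10 (Weissman et al., 2003).** *The empirical law $\widehat\mu$ of $n$ independent samples from a law $\mu$ on $O$ points satisfies $\mathbb P(\|\widehat\mu-\mu\|_1\ge\epsilon)\le2^Oe^{-n\epsilon^2/2}$.*

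**Lemma 11 (Maximal Azuma–Hoeffding inequality).** *Let $X_1,\dots,X_K$ be adapted to a filtration $(\mathcal F_k)$ and take values in an interval of length $c$. For $a>0$,*

$$\mathbb P\Big(\max_{n\le K}\sum_{k\le n}\big(X_k-\mathbb E[X_k\mid\mathcal F_{k-1}]\big)\ge a\Big)\le e^{-2a^2/(Kc^2)} .$$
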